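# Kernel Estimation in Several Dimensions: the Limits of the Equivalent Spline Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For equidistant design on an interval, kernel smoothers with sufficiently regular symmetric kernels are asymptotically filters of a single spline basis (Härdle and Nussbaum, 1994). We ask whether any basis can play this part for a regular design in a domain of $\mathbb R^d$. For fixed kernels, and filters whose weights decay on the scale of the bandwidth, we derive integral identities which the kernels of a common basis must satisfy. They rule out such a basis for all symmetric kernels whenever $d\ge2$: Gaussian kernels can share one only if they are product kernels in common coordinates. For smooth, band-limited symmetric kernels which vary with location, we find the exact order of the least operator norm error with which one complex orthonormal basis, allowed to depend on the bandwidth $h$, represents all the smoothers in an interior cube. For sufficiently fine designs the order is $h^{1/2}$ if $d=1$ and $h^{2/5}$ if $d\ge3$ is odd, while for even $d$ the error does not tend to zero. We also find the order under any further symmetry with respect to sign changes of the coordinates.

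**Keywords:** Kernel estimator, spline smoothing, filtering coefficients, multivariate regression, almost commuting operators.

## 1. Introduction

A kernel smoother is described by the weights it gives to neighbouring observations. A spline smoother is described by the factors with which it shrinks the coordinates of the data in an orthonormal basis. The two descriptions are commonly regarded as interchangeable. This paper examines how far that view is justified when there is more than one covariate.

Suppose that $Y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, is observed at distinct points of a bounded open set $\Omega\subset\mathbb R^d$. Let $\psi_1,\dots,\psi_n$ be orthonormal for the design inner product $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)\overline{g(x_i)}$. A *filter* of this basis is a smoother

$$SY=\sum_{j=1}^n c_j\langle Y,\psi_j\rangle_n\psi_j. \tag{1.1}$$

The cubic smoothing spline is a filter of the Demmler-Reinsch basis, and Silverman (1984) found its effective kernel. Härdle and Nussbaum (1994) went in the opposite direction. For $d=1$, equidistant design and piecewise linear splines, they showed that $c_j=\hat K((j-1)h/2)$ produces the effective kernel $K$, for every symmetric $K$ subject to smoothness and tail conditions. The basis does not depend on $K$, so choosing a kernel amounts to choosing a filter.

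In several variables one uses kernels with a full bandwidth matrix (Ruppert and Wand, 1994), and one often lets the kernel change with location. Such kernels satisfy $K(-t)=K(t)$ but have no other common symmetry. Is there still one basis for all of them? Every vector of values can be interpolated by a spline, so we admit every basis of $\mathbb C^n$.

Theorem 1 treats fixed kernels, with the notion of equivalence used by Härdle and Nussbaum. It assumes that the weights decay on the scale of the bandwidth, as theirs do for smooth filter functions of compact support. The answer is then negative for every $d\ge2$, whatever the basis and the treatment of the boundary. Three Gaussian kernels suffice for a contradiction.

Theorem 2 treats smooth band-limited kernels varying over an interior cube, and makes no decay assumption on the filters. Let $\Delta_n(h)$ be the least operator norm error with which one complex orthonormal basis represents all these smoothers at bandwidth $h$. For symmetric kernels and sufficiently fine designs we prove

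$$\Delta_n(h)\asymp\begin{cases}h^{1/2},&d=1,\\ 1,&d=2,4,6,\dots,\\ h^{2/5},&d=3,5,7,\dots.\end{cases}$$

Thus for variable kernels the correspondence holds, in this sense, exactly in odd dimensions.

The following assumptions are in force throughout. The design density $\ell$ is Lipschitz and bounded away from zero on $\Omega$. There is a partition of $\Omega$ into measurable sets $\Omega_i$ with

$$\int_{\Omega_i}\ell=n^{-1},\qquad \sup_{x\in\Omega_i}|x-x_i|\le r_n,\qquad h=h_n\to0,\qquad r_n=o(h), \tag{1.2}$$

as $n$ tends to infinity along some sequence. Grids have $r_n\asymp n^{-1/d}$. For $d\ge2$, random samples on a connected Lipschitz domain achieve this up to a logarithmic factor (García Trillos and Slepčev, 2015). We write $\bar x=x_i$ for $x\in\Omega_i$, $e(u)=\exp(2\pi\mathbf iu)$ and $\hat K(\xi)=\int e(\xi\cdot t)K(t)\,dt$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. Positive constants $c,C$ do not depend on $n$ or $h$.

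Silverman's theorem has been refined by Nychka (1995), Eggermont and LaRiccia (2006) and Schwarz and Krivobokova (2016), among others. These works describe particular smoothers on the line. In image restoration it is known that the cosine transform diagonalizes reflected convolutions with kernels even in each coordinate (Ng, Chan and Tang, 1999); this is our Lemma 2.3.

Our tools come from other fields. Antisymmetrized traces go back to Helton and Howe (1975). That commuting local operators force related invariants to vanish is known for lattice models (Kapustin and Fidkowski, 2020). Lemma 3.4 applies the index obstruction for almost commuting matrices; see Voiculescu (1983) and Hastings and Loring (2010). For two Hermitian matrices, Kachkovskiy and Safarov (2016) bound the distance from a commuting pair by a multiple of the square root of the norm of the commutator. For larger families, Gong and Lin (1998) give $K$-theoretic criteria without rates. The pairing of opposite frequencies is the idea behind the Wilson basis of Daubechies, Jaffard and Journé (1991), which already suggests the rate $h^{1/2}$ on the line; multivariate Wilson systems are studied by Bownik et al. (2017). To our knowledge Theorem 1 is new, as are the matching bounds with exponents strictly between $0$ and $1/2$ in Theorem 2.

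## 2. The kernels of a common basis

In this section a kernel is a continuous real function with integral one and $|K(t)|\le C(1+|t|)^{-\beta}$ for some $\beta>d+1$. Its filter function is $\varphi=\hat K$. Write a linear smoother as

$$(SY)_i=n^{-1}\sum_lH(x_i,x_l)Y_l .$$

To allow the bandwidth to depend on the design density, fix a continuous function $w$ on $\Omega$, bounded away from $0$ and $\infty$. We say that $S$ has *effective kernel* $K$ if

$$h^dH(x_i,x_l)-\frac1{\ell(x_l)w(x_l)^d}K\Big(\frac{x_i-x_l}{h\,w(x_l)}\Big)\to0, \tag{2.1}$$

uniformly for $x_l$ in compact subsets of $\Omega$ and bounded $|x_i-x_l|/h$. We call $S$ *local* if, for some $\beta>d+1$ and all $i,l$,

$$|H(x_i,x_l)|\le Ch^{-d}(1+|x_i-x_l|/h)^{-\beta}. \tag{2.2}$$

This is a weak form of the exponential envelope of Nychka (1995). Nothing else is required near the boundary.

A family of kernels is *compatible* if, for some $\Omega,\ell,w$ and some designs and bandwidths satisfying (1.2), its members are the effective kernels of local smoothers which commute for each $n$. Filters of a common basis commute, however their coefficients are chosen. We shall evaluate one trace in two ways.

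**Lemma 2.1.** *If the matrices $S_0,\dots,S_k$ commute, $k\ge1$, then for any matrices $X_1,\dots,X_k$*

$$\sum_\pi\operatorname{sgn}\pi\;\operatorname{tr}\big(S_{\pi0}[X_1,S_{\pi1}]\cdots[X_k,S_{\pi k}]\big)=0,$$

*where $\pi$ runs over the permutations of $\{0,\dots,k\}$.*

**Proof.** Expand the commutators. Each of the $2^k$ resulting patterns, read cyclically, has $k+1$ places for an $S$ and only $k$ for an $X$. Hence two places for an $S$ are adjacent. Exchanging their occupants preserves the trace and reverses the sign of $\pi$. ∎

**Lemma 2.2.** *Let $S_0,\dots,S_k$ be local with effective kernels $K_0,\dots,K_k$, $k\ge1$. For $v_j\in\mathbb R^d$ let $X_j$ be diagonal with entries $v_j\cdot x_i$. Then*

$$h^{d-k}\operatorname{tr}\big(S_0[X_1,S_1]\cdots[X_k,S_k]\big)\to(2\pi\mathbf i)^{-k}\int_\Omega w^{k-d}\;\int\varphi_0\prod_{j=1}^k\partial_{v_j}\varphi_j\,d\xi .$$

**Proof.** With $y_{k+1}=y_0$, the trace equals

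$$\int_{\Omega^{k+1}}H_0(\bar y_0,\bar y_1)\prod_{j=1}^kv_j\cdot(\bar y_j-\bar y_{j+1})\,H_j(\bar y_j,\bar y_{j+1})\prod_{j=0}^k\ell(y_j)\,dy_j .$$

Substitute $y_j-y_{j+1}=ht_j$ for $1\le j\le k$, and multiply by $h^{d-k}$. By (1.2) and (2.2) the integrand is bounded by $C\prod_j(1+|t_j|)^{1-\beta}$, which is integrable over $\Omega\times\mathbb R^{dk}$. By (2.1) it converges pointwise. After rescaling $t_j$ by $w(y_0)$, the limit of the integral is

$$\int_\Omega w^{k-d}\int K_0(-t_1-\dots-t_k)\prod_{j=1}^k(v_j\cdot t_j)K_j(t_j)\,dt_j .$$

The second factor is the value at zero of a convolution of functions in $L_1\cap L_2$. Fourier inversion gives the assertion. ∎

**Lemma 2.3.** *The kernels which are even in each coordinate are compatible.*

**Proof.** Take $\Omega=(0,1)^d$, $\ell=w=1$, and the midpoints of $n$ equal cubes as design. Put

$$H(x,y)=h^{-d}\sum_{y'}K((x-y')/h), \tag{2.3}$$

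where $y'$ runs over the mirror images $(2k_1\pm y_1,\dots,2k_d\pm y_d)$, $k\in\mathbb Z^d$. This smoother convolves the even, 2-periodic extension of the data with a sequence that is even in each coordinate. It is therefore a filter of the tensor product cosine basis.

No image is closer to $x$ than $y$ is. Only boundedly many lie in $[-3,3]^d$, and the others contribute $O(h^\beta)$ to the sum. This gives (2.2). In the range of (2.1), all terms with $y'\ne y$ together contribute $O(h^\beta)$. ∎

For $d=1$, $\varphi\in C_c^\infty$ and large $nh$, Poisson summation shows that (2.3) is the smoother of Härdle and Nussbaum at the design points. The next result shows how little room there is beyond this construction.

**Theorem 1.** *(i) If $K_0,\dots,K_k$ are compatible, $k\ge1$, then for all $v_1,\dots,v_k\in\mathbb R^d$*

$$\int\det\big(\varphi_\nu,\ \partial_{v_1}\varphi_\nu,\dots,\partial_{v_k}\varphi_\nu\big)_{\nu=0,\dots,k}\,d\xi=0. \tag{2.4}$$

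*(ii) A family of centred Gaussian densities is compatible if and only if all their covariance matrices are diagonal in one linear system of coordinates.*

*(iii) Let $\Gamma$ be a finite group of orthogonal matrices containing $-\mathrm{Id}$. If the $\Gamma$-invariant Schwartz kernels are compatible, then $|\Gamma|\ge2^d$, and this bound is attained. For $d=2$ they are compatible if and only if $\Gamma$ contains a reflection.*

**Proof.** Part (i) follows from Lemmas 2.1 and 2.2.

(ii) Sufficiency is Lemma 2.3 after a linear change of variables. For necessity take three members, with $\varphi_\nu=\exp(-\xi^\top B_\nu\xi)$, where $B_\nu$ is $2\pi^2$ times the covariance matrix. Put $B=B_0+B_1+B_2$, $U=B_1-B_0$, $W=B_2-B_0$. The determinant in (2.4) is

$$4\exp(-\xi^\top B\xi)\big\{(v_1^\top U\xi)(v_2^\top W\xi)-(v_2^\top U\xi)(v_1^\top W\xi)\big\}.$$

Its integral is a positive multiple of $v_1^\top(UB^{-1}W-WB^{-1}U)v_2$. Hence $B^{-1/2}UB^{-1/2}$ and $B^{-1/2}WB^{-1/2}$ commute. The matrices $B^{-1/2}B_\nu B^{-1/2}$ are linear combinations of these two and the identity. So any three members can be diagonalized by one congruence.

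Now choose coordinates in which one member has identity covariance. A congruence diagonalizing it becomes orthogonal after its columns are rescaled. Hence any two of the remaining covariance matrices commute, and all can be diagonalized together.

(iii) By multilinearity, (2.4) holds for all real $\Gamma$-invariant $\varphi_\nu\in C_c^\infty$. For these, integration by parts turns it into $\int\varphi_0\det(\partial_{v_j}\varphi_\mu)_{j,\mu=1}^k=0$. Choose a ball with disjoint images under $\Gamma$, and put $\varphi_\nu(\xi)=\sum_gb_\nu(g\xi)$ with $b_\nu$ supported in that ball. Let $b_0\ge0$ be nonzero, and for $\mu\ge1$ let $b_\mu$ be a coordinate function near the support of $b_0$.

Taking coordinate vectors for the $v_j$, we find that each minor of $g$ of order $k\ge1$ sums to zero over $g\in\Gamma$. Since $\det(\mathrm{Id}+g)$ is one plus the sum of the principal minors,

$$\sum_{g\in\Gamma}\det(\mathrm{Id}+g)=|\Gamma| .$$

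All terms are nonnegative, because $g$ is orthogonal, and the identity contributes $2^d$. Lemma 2.3 shows that equality can occur.

For $d=2$, the relation $\sum_g\det g=0$ requires a reflection. Conversely, if $g\in\Gamma$ is a reflection then $-g$ is the perpendicular one, and Lemma 2.3 applies. ∎

For instance, the Gaussian kernels with covariances $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}2&0\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ are not compatible. Adding an identity block gives an example for every $d>2$.

## 3. The continuous smoothing problem

We now drop locality and let the kernel depend on location. Choose coordinates so that $Q=[-1,1]^d\subset\Omega$. Let $G$ be a group of diagonal matrices $g$ with entries $g_i=\pm1$, containing $-\mathrm{Id}$. The main case is $G=\{\pm\mathrm{Id}\}$.

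Let $\mathcal A$ be the set of smooth real functions $a(x,\xi)$ supported in $Q\times Q$, with all derivatives of order at most $2d+2$ bounded by one, and with $a(x,g\xi)=a(x,\xi)$ for $g\in G$. Here $a(x,\cdot)$ is the filter function used at $x$, and the bound on derivatives is a normalization. The kernel and the continuous smoother on $L_2(\mathbb R^d)$ are

$$K_a(x,t)=\int a(x,\xi)e(t\cdot\xi)\,d\xi,\qquad T_h(a)f(x)=h^{-d}\int K_a\Big(\frac{x+y}2,\frac{x-y}h\Big)f(y)\,dy .$$

Define

$$\Delta(h)=\inf_\psi\ \sup_{a\in\mathcal A}\ \inf_D\|T_h(a)-D\|, \tag{3.1}$$

where $\psi$ runs over complex orthonormal bases and $D$ over operators diagonal in $\psi$. As $T_h(a)$ is self-adjoint, $D$ may be taken with real entries.

Call a nonempty set $I\subset[d]=\{1,\dots,d\}$ *balanced* if $\prod_{i\in I}g_i=1$ for all $g\in G$. Let $\kappa$ be the least size of a balanced set, or $\infty$ if there is none. Put

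$$\gamma=0\ \text{ if $[d]$ is balanced},\qquad\gamma=\frac{\kappa}{2\kappa+1}\ \text{ otherwise}, \tag{3.2}$$

with $\gamma=1/2$ for $\kappa=\infty$. This section proves $\Delta(h)\ge ch^\gamma$ for small $h$.

The operator $T(a)=T_h(a)$ is the Weyl quantization of $a$. Writing $a(z)=\int\tilde a(s)e(s\cdot z)\,ds$ with $s=(s',s'')\in\mathbb R^{2d}$, we have

$$T(a)=\int\tilde a(s)\exp(2\pi\mathbf i\,s'\cdot x+h\,s''\cdot\nabla)\,ds. \tag{3.3}$$

The exponentials are unitary. The product of those at $s$ and $u$ is the one at $s+u$, up to a phase of angle at most $\pi h|s||u|$. Hence, with $|a|_*=\int(1+|s|)|\tilde a(s)|\,ds$,

$$\|T(a)\|\le|a|_*,\qquad\|T(a)T(b)-T(ab)\|\le\pi h|a|_*|b|_* . \tag{3.4}$$

The norm $|a|_*$ is bounded on $\mathcal A$. We also use three standard facts for Schwartz functions (Dimassi and Sjöstrand, 1999, chs. 7 and 9; Zworski, 2012, ch. 4). Remainders are taken in the Schwartz topology, and (a), (b) are uniform on bounded sets.

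(a) $\operatorname{tr}T(a)=h^{-d}\int a$ and $\|T(a)\|_1\le Ch^{-d}$.

(b) $T(a)T(b)=T\big(ab+\frac h{4\pi\mathbf i}\{a,b\}+O(h^2)\big)$, where $\{a,b\}=\nabla_\xi a\cdot\nabla_xb-\nabla_xa\cdot\nabla_\xi b$.

(c) If $a=1$ near the support of $b\in C_c^\infty$, then $T(a)T(b)=T(b+O(h^M))$ for every $M$.

Fix a real $G$-invariant $\chi\in C_c^\infty\big((\Omega\cap(-2,2)^d)\times\mathbb R^d\big)$ equal to one near $Q\times Q$. Fix an open ball $B\subset Q\times Q$ whose images under the maps $(x,\xi)\mapsto(x,g\xi)$ are disjoint. For real $b\in C_c^\infty(B)$, the function $b^G(x,\xi)=\sum_gb(x,g\xi)$ is a constant multiple of an element of $\mathcal A$. Choose a nonzero $b_0\ge0$ in $C_c^\infty(B)$, and real $u_i,v_i\in C_c^\infty(B)$ equal to $x_i,\xi_i$ near its support. Put

$$A_0=T(b_0^G),\qquad X_i=T(u_i^G),\qquad Z_i=T(v_i^G).$$

In the proofs of Lemmas 3.1, 3.3 and 3.4, $\psi$ is a basis for which the supremum in (3.1) is less than $\delta$. We bound $\delta$ from below, and may assume that $\delta$ and $h$ are small.

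**Lemma 3.1.** *We have $\Delta(h)\ge ch^{1/2}$.*

**Proof.** By (a) and (b), $\|A_0\|\ge\operatorname{tr}A_0^2/\|A_0\|_1\ge c$. Since $A_0$ is within $C\delta$ of a diagonal operator, $\|A_0\psi_j\|\ge c/2$ for some $j$. So for one of the summands $b$ of $b_0^G$, the function $f=T(b)\psi_j$ has norm bounded below.

There are real $\lambda,\mu$ such that $(X_1-\lambda)\psi_j$ and $(Z_1-\mu)\psi_j$ have norm at most $C\delta$. By (3.4) the same holds for $f$ with $C(\delta+h)$. Therefore

$$|([X_1,Z_1]f,f)|\le C(\delta+h)^2 .$$

The bracket $\{u_1^G,v_1^G\}$ is a constant $\pm1$ near the support of $b$. By (b), the left side is thus $h\|f\|^2/2\pi+O(h^2)$. ∎

For $k\ge1$ define the alternating multilinear form

$$\Theta(A_0,\dots,A_{2k})=\sum_\pi\operatorname{sgn}\pi\;\operatorname{tr}(A_{\pi0}\cdots A_{\pi(2k)}).$$

Cyclic permutations of $2k+1$ objects are even. So, summing now over permutations of $\{1,\dots,2k\}$,

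$$\Theta=\frac{2k+1}{2^k}\sum_\pi\operatorname{sgn}\pi\;\operatorname{tr}\big(A_0[A_{\pi1},A_{\pi2}]\cdots[A_{\pi(2k-1)},A_{\pi(2k)}]\big). \tag{3.5}$$

The next inequality is a matrix version of the Chern-Simons transgression.

**Lemma 3.2.** *Let $A_0,\dots,A_{2k}$ be any $q\times q$ matrices with $\|[A_\mu,A_\nu]\|\le\eta$. If there are commuting $D_\nu$ with $\|A_\nu-D_\nu\|\le\epsilon$, then*

$$|\Theta(A_0,\dots,A_{2k})|\le C_k\,q\,\epsilon\,(\eta+\epsilon^2)^k .$$

**Proof.** Put $E_\nu=A_\nu-D_\nu$ and $A_\nu(t)=D_\nu+tE_\nu$. Then

$$[A_\mu(t),A_\nu(t)]=t[A_\mu,A_\nu]-t(1-t)[E_\mu,E_\nu],$$

which has norm at most $\eta+\epsilon^2$ for $0\le t\le1$. By (3.5), $\Theta$ vanishes at $t=0$. Its derivative is a sum of $2k+1$ terms, each with one argument replaced by $E_\nu$. Move that argument to the first place and apply (3.5). ∎

**Lemma 3.3.** *If $\kappa<\infty$, then $\Delta(h)\ge ch^{\kappa/(2\kappa+1)}$.*

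**Proof.** Let $I$ be balanced of size $k=\kappa$, and let $A_1,\dots,A_{2k}$ be the operators $X_i,Z_i$, $i\in I$. Near the support of $b_0(x,g\xi)$ their symbols are $x_i$ and $g_i\xi_i$. Hence (3.5), (a) and (b) give, with a constant $c_k\ne0$,

$$\Theta(A_0,\dots,A_{2k})=c_kh^{k-d}\Big(\sum_{g\in G}\prod_{i\in I}g_i\int b_0+O(h)\Big).$$

As $I$ is balanced, $|\Theta|\ge ch^{k-d}$.

We reduce to finite dimension. Let $P$ be the spectral projection of $T(\chi)$ for $[1/2,\infty)$. Its rank $q$ is at most $2\|T(\chi)\|_1\le Ch^{-d}$. By (a) and (c),

$$\|(1-P)A_\nu\|_1\le2\|(1-T(\chi))A_\nu\|_1=O(h^M)\quad\text{for every }M.$$

Replace $A_\nu$ by $PA_\nu P$. The lower bound for $|\Theta|$ persists, the commutators remain $O(h)$, and $A_\nu$ is within $\epsilon=C(\delta+h)$ of a diagonal $D_\nu$.

At most $q$ entries of $D_\nu$ exceed $\epsilon$ in modulus. Otherwise the corresponding basis elements would span a unit vector $f$ with $Pf=0$ and $\|D_\nu f\|>\epsilon$. Set all other entries to zero, which at most doubles the error. All the operators now live on a space of dimension at most $(2k+2)q$.

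Lemma 3.2 gives $h^k\le C\epsilon(h+\epsilon^2)^k$. Since $h\le C\delta^2$ by Lemma 3.1, we obtain $h^k\le C\delta^{2k+1}$. ∎

For the last bound we need the index theorem in its semiclassical form (Elliott, Natsume and Nest, 1996; Fedosov, 1996). Let $p$ be a smooth function on $\mathbb R^{2d}$ whose values are orthogonal projections in $\mathbb C^m$, equal to a constant $p_\infty$ outside a compact set. By (3.4), $A=p_\infty+T(p-p_\infty)$ satisfies $\|A^2-A\|=O(h)$. Let $P$ be its spectral projection for $(1/2,\infty)$. The theorem states that for small $h$ the difference $P-p_\infty$ is of trace class, and

$$\operatorname{tr}(P-p_\infty)=c_d\int\operatorname{tr}\,p\,(dp)^{2d}, \tag{3.6}$$

where $c_d\ne0$ depends only on $d$ and the power is an exterior power.

**Lemma 3.4.** *If $[d]$ is balanced, then $\Delta(h)\ge c$.*

**Proof.** Take a Bott projection, for which the integral in (3.6) is nonzero, equal to $p_\infty$ outside a compact subset of $B$. Repeat it on the images of $B$ to get a $G$-invariant $p$. Every $g\in G$ preserves orientation, so the integral is multiplied by $|G|$. Thus $\operatorname{tr}(P-p_\infty)\ne0$.

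Write $p-p_\infty=\sum_\mu a_\mu\sigma_\mu$, a finite sum with $a_\mu\in\mathcal A$ and constant traceless Hermitian matrices $\sigma_\mu$. Replace each $T(a_\mu)$ by a real diagonal approximation. As $T(a_\mu)$ is compact, we may take the approximation of finite rank, with error at most $3\delta$. This gives a block diagonal Hermitian $D=\bigoplus_jD_j$ with $\|D-P\|\le C(\delta+h)$. Every $m\times m$ block has $\operatorname{tr}D_j=\operatorname{tr}p_\infty$, and all but finitely many equal $p_\infty$.

Suppose $C(\delta+h)<1/(4m)$. The eigenvalues of $D_j$ are then within $1/(4m)$ of $0$ or $1$, and exactly $\operatorname{tr}p_\infty$ of them are near $1$. So the spectral projection $P'$ of $D$ for $(1/2,\infty)$ satisfies $\operatorname{tr}(P'-p_\infty)=0$ and $\|P-P'\|<1$. Two projections at distance less than one whose difference is of trace class have $\operatorname{tr}(P-P')=0$ (Avron, Seiler and Simon, 1994). This is a contradiction. ∎

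## 4. The optimal basis

We construct a basis attaining the rate $h^\gamma$ when $\gamma>0$. The plan is to cut the $(x,\xi)$-space into cells of side $\delta$, each carrying $N^d$ degrees of freedom, where $\delta^2=Nh$. Most of these can be assigned to their cell at once. A fraction of about $N^{-|I|}$ is twisted along a set $I$ of coordinates. Symmetry removes the twist if $|I|<\kappa$. What remains is moved out of the support of $a$, across about $1/\delta$ cells, and there is room for this when $N^\kappa\delta$ is large.

Put $\mathcal A^+=\mathcal A\cup\{\chi\}$ and let $0<\delta\le1$. A *model* assigns to each $a\in\mathcal A^+$ an operator $\rho(a)$ on some Hilbert space. It is *diagonal* if one orthonormal basis diagonalizes all $\rho(a)$. We write $\rho\approx\rho'$ if there is a unitary $U$ with

$$\sup_{a\in\mathcal A^+}\|U\rho(a)-\rho'(a)U\|\le C\delta,$$

where $C$ does not depend on $\delta$, $h$ or $N$. This relation survives a fixed number of compositions, and arbitrary direct sums with a common constant.

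Our models come from smooth Hermitian vector bundles with unitary connection over $\mathbb T=\mathbb R^{2d}/\mathbb Z^{2d}$, with coordinates $(\theta,y)$. For such a bundle $E$, let $\tau_E(s)=\exp(s\cdot\nabla)$ be parallel translation by $s\in\mathbb R^{2d}$. It acts unitarily on the square integrable sections. Put

$$\rho_E(a)=\int\tilde a(s)\,\tau_E(\delta s)\,ds .$$

We denote this model by $E$ as well, and a direct sum of $m$ copies by $mE$. The trivial line bundle $\mathbf 1$ is diagonal in the Fourier basis, with entries $a(\delta k)$, $k\in\mathbb Z^{2d}$.

**Lemma 4.1.** *A smooth bundle map $U:E\to E'$ satisfies $\|U\rho_E(a)-\rho_{E'}(a)U\|\le\delta|a|_*\|\nabla U\|_\infty$. In particular, fixed isomorphic bundles give equivalent models, whatever their connections.*

**Proof.** Differentiating $\tau_{E'}(-ts)U\tau_E(ts)$ in $t$ gives $\|U\tau_E(s)-\tau_{E'}(s)U\|\le|s|\,\|\nabla U\|_\infty$. Replace $s$ by $\delta s$ and integrate. ∎

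Let $L$ be the line bundle over $\mathbb R^2/\mathbb Z^2$ whose sections satisfy

$$v(\theta,y+1)=v(\theta,y),\qquad v(\theta+1,y)=e(-y)v(\theta,y).$$

Let $L_i$ be its pull-back by $(\theta_i,y_i)$, and put $L_I=\bigotimes_{i\in I}L_i$, $L_\emptyset=\mathbf 1$. Fix a smooth real function $\sigma$ on $[0,1]$ which is $0$ near $0$ and $1$ near $1$.

**Lemma 4.2.** *If $\delta^2=Nh$ with an integer $N\ge2$, then*

$$T_h\approx\bigoplus_{I\subset[d]}(N-1)^{d-|I|}L_I .$$

**Proof.** First let $d=1$. Write the cyclic shift $(v_j)\mapsto(v_{j+1})$ of $\mathbb C^N$ as $\exp(\mathbf i\Lambda)$, with $\Lambda$ Hermitian and $\|\Lambda\|\le\pi$. The Zak transform

$$v_j(\theta,y)=\sum_{m\in\mathbb Z}u(\theta+j+Nm)\,e(my),\qquad j=0,\dots,N-1,$$

maps $u\in L_2(\mathbb R)$ unitarily onto the sections of a bundle $E_N$. This bundle is defined by periodicity in $y$ and

$$v(\theta+1,y)=\exp(\mathbf i\Lambda)\operatorname{diag}(e(-y),1,\dots,1)\,v(\theta,y).$$

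The operators $d/d\eta$ and $2\pi\mathbf i\eta/N$ on $u(\eta)$ become

$$\nabla_\theta=\partial_\theta,\qquad\nabla_y=\partial_y+2\pi\mathbf i\operatorname{diag}\big((\theta+j)/N\big)_j ,$$

which we take as the connection. Under the unitary map $u\mapsto f(x)=\delta^{-1/2}\int u(\eta)e(-x\eta/\delta)\,d\eta$, the operators $\delta\nabla_\theta$ and $\delta\nabla_y$ become $2\pi\mathbf ix$ and $-h\,d/dx$. For general $d$ take tensor products. Since $a$ is even in $\xi$, (3.3) shows that $T_h$ is unitarily equivalent to the model of the product of $d$ copies of $E_N$.

Multiplication by $\exp(\mathbf i\sigma(\theta)\Lambda)$ on $0\le\theta\le1$ is a smooth unitary isomorphism from $L\oplus(N-1)\mathbf 1$ to $E_N$. Its covariant derivative is bounded uniformly in $N$, because $\|\Lambda\|\le\pi$ and both connection matrices have norm at most $2\pi$ there. Take tensor products again and apply Lemma 4.1. ∎

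We use some standard facts on the ring $K(\mathbb T)$ of formal differences of bundles (Karoubi, 1978). Every bundle is a summand of a trivial one. Two bundles have the same class exactly when they become isomorphic after adding a trivial bundle. The $K$-group of a torus is torsion free, so the Chern character is injective on it.

Let $\mathcal N$ consist of the classes $[E]-[E']$ for which $E\oplus m\mathbf 1\approx E'\oplus m\mathbf 1$ with some fixed $m$. By Lemma 4.1 and the existence of complements, this property does not depend on the representatives, and $\mathcal N$ is an additive subgroup. Put $\beta_I=\prod_{i\in I}([L_i]-1)$. Only finitely many classes will be used.

**Lemma 4.3.** *If $I\ne\emptyset$ is not balanced, then $\beta_I\in\mathcal N$.*

**Proof.** Choose $g\in G$ changing an odd number of signs in $I$, and $i\in I$ with $g_i=-1$. Call a line bundle *symmetric* if the map $(\theta,y)\mapsto(\theta,gy)$ lifts to a unitary involution of it. Tensor products of symmetric bundles are symmetric, and so is $L_j$ when $g_j=1$.

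Divide the indices $j\in I\setminus\{i\}$ with $g_j=-1$ into pairs. For a pair $j,j'$, let $L'$ and $L''$ be the pull-backs of $L$ by $(\theta_j,\theta_{j'})$ and $(y_j,y_{j'})$. Then

$$([L_j]-1)([L_{j'}]-1)=\pm([L']-1)([L'']-1),$$

since up to sign both sides have Chern character $d\theta_j\,dy_j\,d\theta_{j'}\,dy_{j'}$. The bundle $L'$ is symmetric because its coordinates are fixed. The bundle $L''$ is symmetric because $v(\theta,y)\mapsto v(-\theta,-y)$ preserves the sections of $L$. Hence $\beta_{I\setminus\{i\}}$ is an integer combination of symmetric line bundles. It suffices to prove $F\otimes L_i\approx F$ for each such bundle $F$.

Let $J$ be the involution on sections of $F$. Average the connection so that it is $J$-invariant. As $a$ is $G$-invariant, $J$ then commutes with $\rho_F(a)$. It also commutes with functions of $\theta_i$. If $R$ denotes multiplication by $e(-y_i)$, then $JRJ=R^{-1}$, so $RJ$ is also a unitary involution.

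Identify sections of $F\otimes L_i$ with sections of $F$ by restriction to $0\le\theta_i<1$. With $\alpha_\pm=\frac12\{1\pm\exp(\pi\mathbf i\sigma(\theta_i))\}$, put

$$U=(\alpha_++\alpha_-RJ)(\alpha_++\alpha_-J)=(\alpha_+^2+\alpha_-^2R)+\alpha_+\alpha_-(1+R)J .$$

Both factors are unitary. The function $\alpha_+^2+\alpha_-^2R$ equals $1$ near $\theta_i=0$ and $e(-y_i)$ near $\theta_i=1$. The function $\alpha_+\alpha_-(1+R)$ vanishes near both ends. So both are smooth sections of $L_i$, and give smooth bundle maps $F\to F\otimes L_i$. Apply Lemma 4.1 to each, and use that $J$ commutes with $\rho_F(a)$. ∎

Say that $E$ has *cost at most $m$* if $E\oplus m\mathbf 1$ is equivalent to a diagonal model. The next argument is a truncated Eilenberg swindle.

**Lemma 4.4.** *A fixed bundle pulled back from the torus obtained by omitting one coordinate $\theta_i$ has cost at most $C/\delta$.*

**Proof.** Give the bundle $E$ a pulled-back connection. Fourier expansion in $\theta_i$ splits its model into slices $E[k]$, $k\in\mathbb Z$. All slices act on the same space, and $E[k]$ is obtained by freezing $x_i=\delta k$ in $a$. Hence

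$$\|E[k+1](a)-E[k](a)\|\le2\pi\delta|a|_*,\qquad E[k]=0\ \text{ for }|k|>k_0:=\lfloor2/\delta\rfloor .$$

Choose a complement $F$ on the smaller torus, with $E\oplus F\cong r\mathbf 1$. By Lemma 4.1, $E[k]\oplus F[k]\approx r\mathbf 1[k]$ uniformly in $k$.

Add $2k_0r$ copies of $\mathbf 1$ to $E$ and put $m_k=k+k_0$. Perform three steps, each simultaneously for all $|k|\le k_0$.

1. Replace $m_kr$ copies of $\mathbf 1[k]$ by $m_k(E[k]\oplus F[k])$.
2. There are now $m_k+1=m_{k+1}$ copies of $E[k]$. Replace each by $E[k+1]$.
3. Since $m_{-k_0}=0$, every slice $|k|\le k_0$ now holds $m_k$ copies of both $E[k]$ and $F[k]$. Replace these by $m_kr\,\mathbf 1[k]$.

Only slices of $\mathbf 1$ and zero models remain, and these are diagonal. ∎

**Lemma 4.5.** *If $\gamma>0$ and $h$ is small, there is an orthonormal basis of $L_2(\mathbb R^d)$ in which every $T_h(a)$, $a\in\mathcal A^+$, is within $Ch^\gamma$ of a diagonal operator.*

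**Proof.** If $0<|I|<\kappa$, then $[L_I]-1=\sum_{\emptyset\ne I'\subset I}\beta_{I'}$ lies in $\mathcal N$ by Lemma 4.3. So $L_I$ has bounded cost.

Every $L_I$ has cost at most $C/\delta$. For $I\ne[d]$ this is Lemma 4.4. For $I=[d]$, the assumption $\gamma>0$ gives $\beta_{[d]}\in\mathcal N$. So $[L_{[d]}]$ is congruent modulo $\mathcal N$ to a signed sum of the $[L_I]$ with $I\ne[d]$. Express the negative terms through complements and trivial bundles. Then $L_{[d]}\oplus m\mathbf 1$, for some fixed $m$, is equivalent to a fixed sum of bundles to which Lemma 4.4 applies.

The total cost of the summands with $I\ne\emptyset$ in Lemma 4.2 is therefore at most

$$C(N-1)^d\big\{(N-1)^{-1}+(N-1)^{-\kappa}\delta^{-1}\big\}, \tag{4.1}$$

the second term being absent if $\kappa=\infty$. Take $N=\lceil C_1h^{-1/(2\kappa+1)}\rceil$ and $\delta=(Nh)^{1/2}\asymp h^\gamma$. For finite $\kappa$ we have $N^\kappa\delta\ge C_1^{\kappa+1/2}$. So if the constant $C_1$ is large, (4.1) is at most $(N-1)^d$. This is the number of copies of $\mathbf 1$ supplied by $I=\emptyset$. Hence $T_h$ is equivalent to a diagonal model. ∎

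## 5. The spline basis

We return to the data. The kernel smoother belonging to $a$ is

$$(T_{hn}(a)Y)_i=\frac1{nh^d\ell(x_i)}\sum_{l=1}^nK_a\Big(x_i,\frac{x_i-x_l}h\Big)Y_l .$$

Let

$$\Delta_n(h)=\inf_\psi\ \sup_{a\in\mathcal A}\ \inf_S\|T_{hn}(a)-S\|,$$

where $\psi$ runs over the bases of $\mathbb C^n$ orthonormal for $\langle\cdot,\cdot\rangle_n$, and $S$ over their filters (1.1). By (1.2), the map $VY=\sum_iY_i\sqrt\ell\,1_{\Omega_i}$ is an isometry into $L_2(\mathbb R^d)$. Put $\epsilon_n=h+r_n/h$.

**Lemma 5.1.** *Uniformly over $a\in\mathcal A^+$, we have $\|VT_{hn}(a)V^*-T_h(a)\|\le C\epsilon_n$.*

**Proof.** The first operator has integral kernel

$$h^{-d}\,\frac{\sqrt{\ell(x)\ell(y)}}{\ell(\bar x)}\,K_a\Big(\bar x,\frac{\bar x-\bar y}h\Big)$$

on $\Omega\times\Omega$, and zero elsewhere. Integration by parts bounds $K_a(x,t)$ and its first derivatives by $C(1+|t|)^{-2d-1}$.

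Put $t=(x-y)/h$. The ratio of densities differs from one, and $\bar x$ from $(x+y)/2$, by at most $C(r_n+h|t|)$. The second argument differs from $t$ by at most $2r_n/h$. So on $\Omega\times\Omega$ the two integral kernels differ by at most $C\epsilon_nh^{-d}(1+|t|)^{-2d}$.

Outside $\Omega\times\Omega$ the kernel of $T_h(a)$ vanishes unless $h|t|\ge c$, since the midpoint must lie in a fixed compact subset of $\Omega$. The same bound therefore holds there. Schur's test completes the proof. ∎

This lemma carries the bounds of Sections 3 and 4 over to the design.

**Theorem 2.** *Let $G$ be a group of sign changes containing $-\mathrm{Id}$, with class $\mathcal A$ as in Section 3 and exponent $\gamma$ given by (3.2). Suppose that $Q\subset\Omega$, that $\ell$ is Lipschitz and bounded away from zero, and that (1.2) holds with $r_n=o(h^{1+\gamma})$. Then for large $n$*

$$ch^\gamma\le\Delta_n(h)\le Ch^\gamma .$$

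*In particular, for $G=\{\pm\mathrm{Id}\}$ the order is $h^{1/2}$ if $d=1$, $h^{2/5}$ if $d\ge3$ is odd, and $1$ if $d$ is even.*

**Proof.** We have $\epsilon_n=o(h^\gamma)$. Map any orthonormal basis of $\mathbb C^n$ by $V$, complete it in $L_2(\mathbb R^d)$, and give the new elements coefficient zero. Lemma 5.1 yields $\Delta(h)\le\Delta_n(h)+C\epsilon_n$. The lower bound follows from Lemmas 3.1, 3.3 and 3.4.

For $\gamma=0$ the upper bound holds with $S=0$. Let $\gamma>0$, and take the basis $\psi$ and real diagonal approximations $D(a)$ from Lemma 4.5. Let $P$ project onto the span of those $\psi_j$ on which $D(\chi)>1/2$. For $a\in\mathcal A$ we have $a\chi=a$, so (3.4) gives

$$\|D(a)(1-P)\|\le2\|D(a)(1-D(\chi))\|\le Ch^\gamma .$$

With $\Pi=VV^*$, Lemma 5.1 gives

$$\|(1-\Pi)P\|\le2\|(1-\Pi)D(\chi)\|\le Ch^\gamma .$$

Put $W=\Pi P(P\Pi P)^{-1/2}P$, the inverse being taken on the range of $P$. Then $W$ maps this range isometrically into the range of $V$, and $\|W-P\|\le Ch^\gamma$.

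The vectors $V^*W\psi_j$ with $P\psi_j=\psi_j$ are thus orthonormal in $\mathbb C^n$. Complete them to a basis, which does not depend on $a$. The operator $V^*WD(a)W^*V$ is a filter of this basis. By the bounds above and Lemma 5.1, it is within $Ch^\gamma$ of $T_{hn}(a)$.

For $G=\{\pm\mathrm{Id}\}$ the balanced sets are the nonempty sets of even size, which gives the three cases. ∎

## 6. Remarks

Locality cannot be dropped from Theorem 1. On a grid in a cube, the periodic Fourier basis reproduces every fixed kernel in the interior, at the price of averaging observations from opposite faces. On an interval the cosine basis removes this defect. Theorem 1 says that for $d\ge2$ no basis removes it for all symmetric kernels. We have not shown that the identities (2.4) are sufficient, and the positive parts of that theorem use grids in parallelepipeds only.

Theorem 2 does not involve the boundary. Its lower bounds use finitely many filter functions, all vanishing near $\xi=0$. Adding these to a fixed filter function leaves $\int K(x,t)\,dt$ unchanged, so the bounds also hold for a finite family of kernels with a prescribed integral. In even dimensions, one mirror symmetry is enough to restore the correspondence. If $G$ is generated by $-\mathrm{Id}$ and one coordinate reflection, then $\gamma=1/2$ for $d=2$ and $\gamma=2/5$ for $d\ge3$.

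The optimal basis is complex and depends on $h$. Spline interpolation makes it a basis of a spline space, but we do not claim that it is the Demmler-Reinsch basis of a differential penalty. The lower bounds cover real bases and bases independent of $h$; the upper bounds are not proved for these.

Both theorems compare smoothers as linear maps of the data, and neither asserts that filters have a larger statistical risk. The conjecture of Härdle and Nussbaum on splines of higher degree on the line is a separate question, which is not treated here.
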